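\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}

\title{An Error Bound Guarantees an $O(K^{-1})$ Ergodic KKT Residual for
Unit-Step ADMM Exactly When Its Exponent Exceeds $(\sqrt5-1)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sun, Yuan, Zhang and Zhao showed that the Karush--Kuhn--Tucker (KKT)
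residual of the equal-weight average of $K$ ADMM iterates can be of order
$K^{-1/2}$. We determine how an error bound changes this, for ADMM with a fixed
penalty and unit dual step-length. Suppose that, on a ball about a KKT point
containing the iterates, the distance to the KKT set is at most $\kappa$ times
the $q$th power of the residual. The ergodic residual is $O(K^{-1})$ on every such
problem if and only if $q>(\sqrt5-1)/2$. Below this threshold, the exact
worst-case orders are $K^{-1/((1-q)(2+q))}$ for the residual and
$K^{-q/(1-q^2)}$ for the distance. At the threshold both are $K^{-1}\log K$.
For every $q<1$, the average of the last half of the iterates has distance
$O(K^{-q/(1-q^2)})$. In the worst case this beats both the last iterate and
Halpern acceleration without restarts, and no output computed from the iterates
does better. For $q=1$ and large $\kappa$, the worst-case ergodic residual has
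order $\min\{K^{-1/2},\kappa^{3/2}/K\}$.
\end{abstract}

\section{Introduction}
Consider the convex program
\begin{equation}\label{eq:model}
 \min_{y\in\mathcal Y,\,z\in\mathcal Z}\{f(y)+g(z)\mid B_1y+B_2z=c\},
\end{equation}
in which $f$ and $g$ are proper closed convex functions on Euclidean spaces, and
$B_1,B_2$ are linear maps into a Euclidean space $\mathcal X$. Write
$w=(y,z,x)$, where $x$ is the multiplier. The KKT operator and the KKT residual
are
\[
 \cT(w):=\begin{pmatrix}\partial f(y)+B_1^*x\\ \partial g(z)+B_2^*x\\
 c-B_1y-B_2z\end{pmatrix},\qquad
 \cR(w):=\begin{pmatrix}y-\prox_f(y-B_1^*x)\\ z-\prox_g(z-B_2^*x)\\
 c-B_1y-B_2z\end{pmatrix}.
\]
They have the same zero set $\mathcal W^\star$, which we assume to be nonempty.
Put $\cD(w):=\dist(w,\mathcal W^\star)$. For $\sigma>0$, let
\[
 \mathcal L_\sigma(y,z;x):=f(y)+g(z)+\ip{x}{B_1y+B_2z-c}
 +\tfrac\sigma2\norm{B_1y+B_2z-c}^2 .
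\]
Throughout, ADMM means the iteration with unit dual step-length
\begin{equation}\label{eq:admm}
\left\{\begin{aligned}
 z^{k+1}&\in\argmin_z\mathcal L_\sigma(y^k,z;x^k),\\
 x^{k+1}&=x^k+\sigma(B_1y^k+B_2z^{k+1}-c),\\
 y^{k+1}&\in\argmin_y\mathcal L_\sigma(y,z^{k+1};x^{k+1}).
\end{aligned}\right.
\end{equation}
A \emph{run} is a problem \eqref{eq:model} together with a sequence
$\{w^k\}_{k\ge0}$ satisfying \eqref{eq:admm}. Its equal-weight ergodic average
$w_a^K$ and its tail average $w_t^K$ are defined by
\[
 w_{m,n}:=\frac1{n-m}\sum_{k=m+1}^nw^k,\qquad
 w_a^K:=w_{0,K},\qquad w_t^K:=w_{\lfloor K/2\rfloor,K}.
\]

Monteiro and Svaiter \cite{MS} obtained an ergodic $\varepsilon$-KKT certificate
of size $O(K^{-1})$, and Davis and Yin \cite{DY} obtained the same order for the
objective error and for feasibility. For the residual itself, the certificate
gives only $O(K^{-1/2})$. Chen et al.\ \cite{CSYZZ} recently showed that this
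loss is real: for each large square $K$ they built a run, started at distance one
from the solution, with
\begin{equation}\label{eq:source}
 \norm{\cR(w_a^K)}\ge\frac1{8\sqrt{2K}} .
\end{equation}
Halpern acceleration, on the other hand, has residual $O(K^{-1})$ \cite{SYZZ}.

The interest of the residual, as stressed in \cite{CSYZZ}, is that an error bound
converts it into the distance $\cD$. For $0<q\le1$ and $\kappa\ge1$, we call a run
\emph{$(q,\kappa)$-regular} if its iterates lie in a closed unit ball $\mathbb B$
centered at a KKT point, and
\begin{equation}\label{eq:eb}
 \cD(w)\le\kappa\norm{\cR(w)}^q\qquad\text{for all }w\in\mathbb B .
\end{equation}
The radius one is a normalization, since any other radius reduces to it by
rescaling the problem. By the \L ojasiewicz inequality
\cite[Corollary~2.6.7]{BCR}, every bounded run on a semialgebraic problem, such
as a semidefinite program, is regular for some $(q,\kappa)$ after rescaling.

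An error bound also restricts the trajectory. In the example behind
\eqref{eq:source}, the best constant $\kappa$ tends to infinity with $K$, whatever
$q$ is. That example therefore leaves open how averaging behaves when
\eqref{eq:eb} holds with given parameters.

Earlier work under error bounds concerns mainly the last iterate or restarts. For
$q=1$ the last iterate converges linearly \cite{HSZ}. For $q<1$, Borwein, Li and
Tam \cite{BLT} proved the distance rate
\begin{equation}\label{eq:blt}
 O(K^{-\alpha}),\qquad\alpha:=\frac q{2(1-q)},
\end{equation}
for iterations of averaged maps. For $q=1$, the restart schemes of Applegate et
al.\ \cite{AHLL} and Fercoq \cite{Fercoq} rest on estimates showing, under related
conditions, that a long enough average reduces the error by a constant factor. If
$\cT$ is affine, then $\cD(w_a^K)=O(\kappa/K)$; see \cite{AHLL} for bilinear
problems. We know of no sharp ergodic rates under \eqref{eq:eb} for general convex
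problems.

In this paper we find these rates. Put
\[
 q_\star:=\frac{\sqrt5-1}2,\qquad \beta:=\frac q{1-q^2},\qquad
 \nu:=\frac1{(1-q)(2+q)} .
\]
Both $\beta$ and $\nu$ increase with $q$ and equal one at $q=q_\star$.
Table~\ref{tab} lists the worst-case orders over $(q,\kappa)$-regular runs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cc|cc}
 & $\norm{\cR(w_a^K)}$ & $\cD(w_a^K)$ & $\norm{\cR(w_t^K)}$ & $\cD(w_t^K)$\\ \hline
$0<q<q_\star$ & $K^{-\nu}$ & $K^{-\beta}$ & $K^{-\alpha-1/2}$ & $K^{-\beta}$\\
$q=q_\star$ & $K^{-1}\log K$ & $K^{-1}\log K$ & $K^{-\alpha-1/2}$ & $K^{-\beta}$\\
$q_\star<q<1$ & $K^{-1}$ & $K^{-1}$ & $K^{-\alpha-1/2}$ & $K^{-\beta}$\\
$q=1$ & $\min\{\frac1{\sqrt K},\frac{\kappa^{3/2}}K\}$
 & $\min\{1,\sqrt{\frac\kappa K},\frac{\kappa^{3/2}}K\}$
 & $\frac1{\sqrt K}e^{-\vartheta K/\kappa^2}$
 & $\min\{1,\sqrt{\frac\kappa K}\}e^{-\vartheta K/\kappa^2}$
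\end{tabular}
\caption{Worst-case orders for $\sigma=1$, $\norm{B_1},\norm{B_2}\le1$, and large
$\kappa$ and $K$. The implied constants depend on $(q,\kappa)$ in the first three
rows and are absolute in the last. The constant $\vartheta>0$ differs between the
upper and the lower bounds.}
\label{tab}
\end{table}

The results have four consequences.
\begin{itemize}
\item The ergodic residual is $O(K^{-1})$ on every regular run if and only if
$q>q_\star$. For each $q\le q_\star$ this rate fails on one fixed problem with
three constraints, so the threshold does not come from letting the problem depend
on $K$.
\item The last two columns are worst-case lower bounds for every output computed
from $w^0,\dots,w^K$. No other weighting or extrapolation has a better worst-case
order than the tail average, apart from the value of $\vartheta$.
\item For $q<1$, the tail average improves on \eqref{eq:blt}, since
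$\beta>\alpha$. Both averages have distance $o(K^{-q})$, while Halpern
acceleration without restarts can have distance $\Omega(K^{-q})$.
\item For $q=1$, the order in \eqref{eq:source} can persist until
$K\approx\kappa^3$, although the iterates converge linearly on the time scale
$\kappa^2$. The factor $\kappa$ of the affine case becomes $\kappa^{3/2}$.
\end{itemize}

Our instances start from the two ingredients of \cite{CSYZZ}: a slow rotation,
and a scalar variable pulled by a small force. There the two are independent. We
couple them, so that the rotation holds the scalar variable away from its optimal
value. The following heuristic explains the threshold. Under \eqref{eq:eb}, a
rotation lasting $N$ steps has radius at most about $N^{-\alpha}$. Holding a
variable at height $d$ against a force $d^{1/q}$ for $N$ steps uses up an amount
$Nd^{1+1/q}$ of the squared radius, which allows $d\approx N^{-\beta}$. This adds
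$N^{1-\beta}$ to the sum of the iterates. These contributions are summable over
dyadic $N$ exactly when $q^2+q>1$.

Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the
matching lower bounds. Section~\ref{sec:single} constructs the fixed problem,
Section~\ref{sec:halpern} treats Halpern acceleration, and
Section~\ref{sec:conclusion} concludes. For $q<1$ we often use the identities
\begin{equation}\label{eq:identities}
 \alpha+\frac12=\frac\alpha q,\qquad
 \beta-\alpha=\frac q{2(1+q)},\qquad
 \beta+\frac\beta q=1+2\alpha,\qquad
 \frac\beta q-\beta=\frac1{1+q}.
\end{equation}

\section{Upper bounds under an error bound}\label{sec:upper}

\subsection{Averages over a window}
The operator $\cT$ is maximal monotone. Since proximal maps are nonexpansive,
$\cR$ is Lipschitz with constant $L:=2+\norm{B_1}+\norm{B_2}$, and
$\norm{\cR(w)}\le\norm v$ whenever $v\in\cT(w)$. As in \cite{SYZZ}, the
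optimality conditions of \eqref{eq:admm} read
\begin{equation}\label{eq:ppm}
 \cM(w^{k-1}-w^k)\in\cT(w^k),\qquad
 \cM:=\begin{pmatrix}\sigma B_1^*B_1&0&B_1^*\\0&0&0\\B_1&0&\sigma^{-1}I
 \end{pmatrix}\succeq0 .
\end{equation}
Let $\norm\cdot_\cM$ be the associated seminorm, and put
\[
 \Lambda:=\max\{1,\norm\cM\},\qquad
 a_k:=\inf_{w\in\mathcal W^\star}\norm{w^k-w}_\cM .
\]
For any $w$ and any $v\in\cT(w)$, monotonicity gives
\begin{equation}\label{eq:step}
 2\ip v{w^k-w}\le\norm{w^{k-1}-w}_\cM^2-\norm{w^k-w}_\cM^2
 -\norm{w^k-w^{k-1}}_\cM^2 .
\end{equation}
Taking $w\in\mathcal W^\star$ and $v=0$, we obtain
\begin{equation}\label{eq:fejer}
 a_k^2+\norm{w^k-w^{k-1}}_\cM^2\le a_{k-1}^2,\qquad
 \norm{w^n-w^m}_\cM\le2a_m\quad(n\ge m).
\end{equation}
Now sum \eqref{eq:step} over $m<k\le n$. The right side is at most
\[
 \norm{w^m-w_{m,n}}_\cM^2-\norm{w^n-w_{m,n}}_\cM^2
 +2\ip{\cM(w^m-w^n)}{w_{m,n}-w}.
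\]
By \eqref{eq:fejer}, it follows that
\begin{equation}\label{eq:window}
 (n-m)\ip v{w_{m,n}-w}\le2a_m\bigl(a_m+\norm{w_{m,n}-w}_\cM\bigr).
\end{equation}
This is a certificate of the type used in \cite{MS}. The next lemma exploits it by
the Br\o ndsted--Rockafellar argument for monotone operators \cite{BS}.

\begin{lemma}\label{lem:cert}
Let $a\ge0$ and $N\ge1$. Suppose that
$N\ip v{\bar w-w}\le a(a+\norm{\bar w-w})$ whenever $v\in\cT(w)$. Then
$\norm{\cR(\bar w)}\le2(1+L)a/\sqrt N$. If also $\bar w\in\mathbb B$ and
\eqref{eq:eb} holds, then
\[
 \cD(\bar w)\le2a\sqrt{t/N}+\kappa\bigl(2a/\sqrt{tN}\bigr)^q
 \qquad\text{for }0<t\le N .
\]
\end{lemma}

\begin{proof}
Let $w:=(I+t\cT)^{-1}\bar w$ and $v:=(\bar w-w)/t\in\cT(w)$. The hypothesis gives
$Nt\norm v^2\le a^2+at\norm v$, so
\[
 \norm v\le\frac a{\sqrt{tN}}+\frac aN\le\frac{2a}{\sqrt{tN}} .
\]
For $t=1$ we have $\norm{\cR(\bar w)}\le\norm{\cR(w)}+L\norm v\le(1+L)\norm v$.
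The resolvent is nonexpansive and fixes the center of $\mathbb B$. Hence
$\bar w\in\mathbb B$ implies $w\in\mathbb B$, and then
$\cD(\bar w)\le t\norm v+\kappa\norm v^q$.
\end{proof}

By \eqref{eq:window}, the lemma applies to $w_{m,n}$ with $N=n-m$ and
$a=2\sqrt\Lambda\,a_m$.

\subsection{Complexity upper bounds}

\begin{theorem}\label{thm:upper}
For every $(q,\kappa)$-regular run and every $K\ge2$, each of the four quantities
in Table~\ref{tab} is at most $C$ times its entry. For $q<1$, the constant $C$
depends only on $q$, $\kappa$, $\sigma$ and upper bounds for
$\norm{B_1},\norm{B_2}$. For $q=1$, the constants $C$ and $\vartheta>0$ depend
only on $\sigma$ and these upper bounds.
\end{theorem}

\begin{proof}
In this proof $\lesssim$ hides constants of the stated kind. We have
$a_0\le\sqrt\Lambda$, and \eqref{eq:eb} and \eqref{eq:ppm} give
$a_k\le\sqrt\Lambda\,\kappa(\sqrt\Lambda\norm{w^k-w^{k-1}}_\cM)^q$. Thus
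\eqref{eq:fejer} yields
\begin{equation}\label{eq:recursion}
 a_k^2+\Lambda^{-1}\bigl(a_k/(\sqrt\Lambda\,\kappa)\bigr)^{2/q}\le a_{k-1}^2 .
\end{equation}
Let $K_i:=\lfloor K/2^i\rfloor$. Splitting $\{1,\dots,K\}$ into the windows
$(K_{i+1},K_i]$ and using the convexity of $\cD$, we get
\begin{equation}\label{eq:dyadic}
 K\,\cD(w_a^K)\le\sum_{i:\,K_i\ge1}K_i\,\cD(w_t^{K_i}).
\end{equation}

\paragraph{Tail average, $q<1$.}
We first recover the estimate of \cite{BLT}. By \eqref{eq:recursion}, for
$0<t\le\sqrt\Lambda$ the number of indices with $t<a_k\le2t$ is
$\lesssim t^{2-2/q}=t^{-1/\alpha}$. Summing over $t,2t,4t,\dots$ gives
\begin{equation}\label{eq:decay}
 a_k\lesssim(k+1)^{-\alpha}.
\end{equation}
So Lemma~\ref{lem:cert} applies to $w_t^K$, for every $K\ge1$, with
$N=\lceil K/2\rceil$ and $a\lesssim N^{-\alpha}$. This gives
$\norm{\cR(w_t^K)}\lesssim K^{-\alpha-1/2}$. With $t=N^{1/(1+q)}$, both terms of
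the distance bound are $\lesssim N^{-\beta}$ by \eqref{eq:identities}.

\paragraph{Equal-weight average, $q<1$.}
By \eqref{eq:dyadic}, $K\cD(w_a^K)\lesssim\sum_iK_i^{1-\beta}$. This proves the
three distance bounds. Since $\norm{\cR}\le L\cD$, it also proves the residual
bounds for $q\ge q_\star$.

Let $q<q_\star$, so that $\alpha<\beta<1$. Fix $1\le m<K$, let $w^\circ$ be the
projection of $w_a^m$ onto $\mathcal W^\star$, and put
\[
 w':=\frac mKw^\circ+\frac{K-m}Kw_{m,K}.
\]
Then $\norm{w_a^K-w'}=(m/K)\cD(w_a^m)\lesssim m^{1-\beta}/K$. By
\eqref{eq:fejer} and \eqref{eq:decay},
\[
 \norm{w_{m,K}-w'}_\cM\le\norm{w_{m,K}-w^\circ}_\cM
 \le\frac2m\sum_{k=1}^ma_k+\sqrt\Lambda\,\cD(w_a^m)\lesssim m^{-\alpha}.
\]
If $v\in\cT(w)$, then $\ip v{w^\circ-w}\le0$. Hence \eqref{eq:window} gives
\[
 K\ip v{w'-w}\le2a_m\bigl(a_m+\norm{w_{m,K}-w}_\cM\bigr)
 \lesssim m^{-\alpha}\bigl(m^{-\alpha}+\norm{w'-w}\bigr).
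\]
Applying Lemma~\ref{lem:cert} to $w'$, we conclude that
\[
 \norm{\cR(w_a^K)}\lesssim m^{-\alpha}K^{-1/2}+m^{1-\beta}K^{-1}.
\]
For $m=\lfloor K^{(1+q)/(2+q)}\rfloor$, both terms have order $K^{-\nu}$.

\paragraph{The case $q=1$.}
Now \eqref{eq:recursion} gives
$a_k\le\sqrt\Lambda\,e^{-k/(4\Lambda^2\kappa^2)}$. Lemma~\ref{lem:cert} yields
the bound for $\norm{\cR(w_t^K)}$, and also
$\norm{\cR(w_a^K)}\lesssim K^{-1/2}$. If $K\ge2\kappa$, the choice $t=\kappa$
yields the bound for $\cD(w_t^K)$. If $K<2\kappa$, that bound follows from
$\cD\le1$ on $\mathbb B$. Finally, by \eqref{eq:dyadic},
\[
 K\cD(w_a^K)\lesssim\sum_i\sqrt{\kappa K_i}\,e^{-\vartheta K_i/\kappa^2}
 \lesssim\sqrt\kappa\,\min\{\sqrt K,\kappa\}.
\]
Together with $\cD\le1$ and $\norm\cR\le L\cD$, this proves the remaining bounds.
\end{proof}

\begin{remark}
The proof uses only the inclusion in \eqref{eq:ppm} and $\cM\succeq0$. It
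therefore applies to every method of this form, including the semi-proximal and
linearized ADMM with unit dual step-length \cite{SYZZ}. The constants then also
depend on $\norm\cM$.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}

\subsection{A family of polyhedral instances}
Fix an integer $J\ge1$ and a number $\rho\in(0,1]$. For $1\le j\le J$, fix a
positive integer $N_j$ and positive numbers $r_j,\theta_j,d_j,\gamma_j$. We call
these parameters \emph{admissible} if $\sum_jr_j^2\le1/9$,
\begin{equation}\label{eq:adm1}
 \frac1{2N_j}\le\theta_j\le\frac12,\qquad
 (1-\theta_j^2)^{N_j/2}\ge\rho,\qquad
 8d_j(d_j+N_j\gamma_j)\le\rho r_j^2\qquad(j\le J),
\end{equation}
and
\begin{equation}\label{eq:adm2}
 N_{j+1}=2N_j,\qquad d_{j+1}=d_j/2,\qquad\gamma_{j+1}\le\gamma_j/2\qquad(j<J).
\end{equation}
We need $J>1$ only for the logarithm at $q=q_\star$, and we drop the index when
$J=1$. Put $\omega_j:=d_j/r_j\le1$ and $\chi_j:=(1-\theta_j^2)^{1/2}$. Choose a
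\emph{floor}
\[
 h\in\{\rho d_J/48,\ \rho d_J/24\},\qquad d_{J+1}:=h .
\]
Let $\psi$ be the piecewise linear convex function with domain $[h,d_1]$,
$\psi(d_1)=0$, and slope $\gamma_j$ on $(d_{j+1},d_j)$.

The variables are $y=(u_1,\dots,u_J,s)\in(\R^2)^J\times\R$, $z=(z',z'')$ and
$x=(p,x'')$, where $z',p\in(\R^2)^J$ and $z'',x''\in\R^{2J+1}$. With
$Ay:=(\theta_ju_j)_j$, define
\[
 B_1:=\begin{pmatrix}A\\(I-A^*A)^{1/2}\end{pmatrix},\qquad B_2:=-I,\qquad c:=0,
 \qquad g(z):=\sum_jr_j\norm{z'_j}_1,
\]
\[
 f(y):=\begin{cases}\psi(s)&\text{if }\norm{u_j}_\infty\le r_j\text{ and }
 \omega_j\norm{u_j}_\infty\le s\text{ for all }j,\\
 +\infty&\text{otherwise.}\end{cases}
\]
Note that $B_1^*B_1=I$. The point $w^\star:=(y^\star,B_1y^\star,0)$ with
$y^\star:=(0,h)$ is a KKT point. By polyhedral calculus, every element of
$\partial f(y)$ has the form
\begin{equation}\label{eq:subdiff}
 \Bigl(\bigl((\lambda_j\omega_j+\mu_j)n_j\bigr)_j,\ \ell-\sum_j\lambda_j\Bigr),
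 \qquad n_j\in\partial\norm\cdot_\infty(u_j),\quad\ell\in\partial\psi(s),
 \quad\lambda_j,\mu_j\ge0 .
\end{equation}
Here $\lambda_j>0$ only if $s=\omega_j\norm{u_j}_\infty$, and $\mu_j>0$ only if
$\norm{u_j}_\infty=r_j$.

\subsection{The iterates and the residual}
Take $\sigma=1$ and put
$\xi_j^k:=(\chi_ju_j^k,\ p_j^k+\theta_ju_j^k)\in\R^2\times\R^2$. The initial
point is determined by
\[
 \xi_j^0=\tfrac14r_j(e_1,e_2),\qquad s^0=d_1,\qquad z^0=0,\qquad(x'')^0=0,
\]
where $e_1,e_2$ are the coordinate vectors of $\R^2$. It does not depend on the
floor. By Moreau's identity and $B_1^*B_1=I$, iteration \eqref{eq:admm} gives
$(x'')^k=0$ and
\begin{equation}\label{eq:pdhg}
 p_j^{k+1}=\Pi_{[-r_j,r_j]^2}(p_j^k+\theta_ju_j^k),\qquad
 y^{k+1}=\prox_f\bigl(y^k-A^*(2p^{k+1}-p^k)\bigr).
\end{equation}
This is the primal--dual hybrid gradient method, embedded as in O'Connor and
Vandenberghe \cite{OV}.

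\begin{lemma}\label{lem:orbit}
For admissible parameters and all $k\ge0$, we have $\norm{w^k-w^\star}\le1$,
$\norm{p_j^k}\le r_j/2$ and $p_j^{k+1}=p_j^k+\theta_ju_j^k$. For $1\le k\le N_j$,
\[
 \norm{u_j^k}\ge\rho r_j/8,\qquad s^k\ge\rho d_j/12 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and omit it. We show by induction that
$\norm{\xi^k}\le\norm{\xi^0}=r/\sqrt8$. Write $\xi^k=(\xi',\xi'')$. As
$\norm{\xi''}<r$, the projection in \eqref{eq:pdhg} is inactive. Hence
\[
 p^{k+1}=\xi'',\qquad u^{k+1}=\chi\xi'-\theta\xi''-F^{k+1},
\]
where $F^{k+1}$ is the $u_j$-component of a subgradient \eqref{eq:subdiff} at
$y^{k+1}$. Since $\ip{F^{k+1}}{u^{k+1}}\ge0$,
\begin{align*}
 \norm{\xi^{k+1}}^2
 &=\norm{u^{k+1}}^2+2\theta\ip{u^{k+1}}{\xi''}+\norm{\xi''}^2\\
 &\le2\chi\ip{\xi'}{u^{k+1}}-\norm{u^{k+1}}^2+\norm{\xi''}^2\le\norm{\xi^k}^2 .
\end{align*}
This completes the induction. As $\chi\ge\sqrt3/2$, we get
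$\norm{u^k},\norm{p^k}\le r/2$ for all $k$. In particular the multipliers $\mu_j$
vanish, and $\norm{F^k}\le\omega\lambda^k$.

With $\bar r^2:=\sum_jr_j^2\le1/9$, we now have $\norm{x^k}\le\bar r/2$ and
$\norm{y^k-y^\star}\le3\bar r/2$. Since $z^0=0$ and
$z^{k+1}=B_1y^k+x^k-x^{k+1}$, also $\norm{z^k-B_1y^\star}\le5\bar r/2$. Thus
$\norm{w^k-w^\star}\le3\bar r\le1$.

Next put $\tilde s^k:=\min\{s^k,d\}$. We claim that
\[
 \lambda^k\le\tilde s^k-\tilde s^{k-1}+\gamma .
\]
If $s^k\ge d$, then $\lambda^k=0$ because $\omega\norm{u^k}_\infty\le d/2$, and
the claim is clear. If $s^k<d$, then $\ell^k\le\gamma$, and the claim follows from
$s^k=s^{k-1}-\ell^k+\sum_i\lambda_i^k$. Summing and using \eqref{eq:adm1}, we
obtain
\begin{equation}\label{eq:impulse}
 \sum_{k=1}^N\norm{F^k}\le\omega(d+N\gamma)\le\rho r/8 .
\end{equation}
The recursion for $\xi^k$ is
\[
 \xi^{k+1}=\chi O\xi^k-(\chi F^{k+1},\theta F^{k+1}),\qquad
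 O:=\begin{pmatrix}\chi I&-\theta I\\ \theta I&\chi I\end{pmatrix}.
\]
The matrix $O$ is orthogonal, and the first block of $O^k\xi^0$ has norm $r/4$
because $e_1\perp e_2$. So \eqref{eq:adm1} and \eqref{eq:impulse} give
$\norm{u^k}\ge\rho r/4-\rho r/8$ for $k\le N$. Finally,
$s^k\ge\omega\norm{u^k}_\infty\ge\rho d/(8\sqrt2)\ge\rho d/12$ for
$1\le k\le N$.
\end{proof}

The next lemma describes all points with a small residual. It supplies both the
error bound and the lower bounds on the residual.

\begin{lemma}\label{lem:static}
Let the parameters be admissible and let $w$ be any point. Put
\[
 \eta:=2\norm{\cR(w)},\qquad m_j:=\min\{r_j,\eta/\theta_j\},\qquad
 d(\eta):=\max(\{0\}\cup\{d_i:\gamma_i\le\eta\}).
\]
Then $\hat y=(\hat u,\hat s):=\prox_f(y-B_1^*x)$ satisfies
$\norm{\hat y-y}\le\eta/2$ and
\begin{equation}\label{eq:static}
 \norm{\hat u_j}_\infty\le m_j,\qquad
 h\le\hat s\le\max\Bigl\{h,\ \max_j\omega_j\norm{\hat u_j}_\infty,\ d(\eta)\Bigr\}.
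\end{equation}
Moreover, for an absolute constant $C$,
\begin{equation}\label{eq:family-eb}
 \norm{w-w^\star}\le C\Bigl(\eta+\sum_jm_j+d(\eta)\Bigr).
\end{equation}
In particular, $w^\star$ is the only KKT point.
\end{lemma}

\begin{proof}
Let $\hat z:=\prox_g(z+x)$ and $\hat x:=x+z-\hat z\in\partial g(\hat z)$, so that
$\hat x=(\hat p,0)$. The definition of $\cR$ gives $\norm{\hat y-y}\le\eta/2$ and
\[
 \norm{(\hat y,\hat z,\hat x)-w}\le\eta,\qquad
 \norm{\hat z-B_1\hat y}\le\eta,\qquad
 \dist\bigl(0,\partial f(\hat y)+A^*\hat p\bigr)\le\eta .
\]
Fix a subgradient \eqref{eq:subdiff} at $\hat y$ attaining the last distance.

Suppose that a coordinate of $\hat u_j$ exceeds $\eta/\theta_j$. Then the same
coordinate of $\hat z_j'$ is positive, that of $\hat p_j$ equals $r_j$, and that
of $n_j$ is nonnegative. Hence
$\eta\ge\theta_jr_j\ge\theta_j\norm{\hat u_j}_\infty>\eta$, which is impossible.
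Negative coordinates are symmetric, so $\norm{\hat u_j}_\infty\le m_j$.

If $\hat s$ exceeds $h$ and every $\omega_j\norm{\hat u_j}_\infty$, then all
$\lambda_j$ vanish and $\ell\le\eta$. For the index $i$ with
$\hat s\in(d_{i+1},d_i]$ we get $\gamma_i\le\ell\le\eta$, so $\hat s\le d(\eta)$.
This proves \eqref{eq:static}.

For \eqref{eq:family-eb} it remains to show that
$\norm{\hat p_j}_\infty\le14m_j$. This is clear if $m_j=r_j$. Otherwise
$\mu_j=0$ and $\theta_j\norm{\hat p_j}_\infty\le\eta+\omega_j\lambda_j$. If
$\lambda_j>0$, then $\hat s=\omega_j\norm{\hat u_j}_\infty<d_j$. So
$\hat s\in[d_{i+1},d_i)$ for some $i\ge j$, and $\lambda_j\le\gamma_i+\eta$. By
admissibility and the choice of the floor,
\[
 \frac{\gamma_i}{d_i}\le\frac{\gamma_j}{d_j}\le\frac\rho{8N_j\omega_j^2}
 \le\frac{\rho\theta_j}{4\omega_j^2},\qquad
 d_i\le\frac{48\hat s}\rho\le\frac{48\omega_j\eta}{\rho\theta_j}.
\]
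Thus $\omega_j\gamma_i\le12\eta$ and $\omega_j\lambda_j\le13\eta$, as required.
\end{proof}

\begin{lemma}\label{lem:outputs}
Let the parameters be admissible.
\begin{enumerate}
\item[(i)] With $S:=J\rho N_1d_1/48$, every $K\ge N_J$ satisfies
\[
 \cD(w_a^K)\ge\frac SK,\qquad
 \norm{\cR(w_a^K)}\ge\frac12\min\Bigl\{\gamma_J,\
 \frac{S-\max_jd_j/\theta_j}K\Bigr\}.
\]
\item[(ii)] Let $J=1$. The two floors give the same iterates $w^0,\dots,w^N$. At
every point $w$, each of the inequalities
\begin{equation}\label{eq:twofloors}
 \cD(w)\ge\frac{\rho d}{96},\qquad
 \norm{\cR(w)}\ge\frac1{96}\min\{\gamma,\rho d,\rho\theta r\}
\end{equation}
holds for at least one floor. If $w$ is a convex combination of $w^1,\dots,w^N$,
they hold for both floors.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $s^k\ge h$ for all $k$, and $s^k-h\ge\rho d_j/24$ for
$N_j/2<k\le N_j$. These ranges are disjoint and $N_jd_j=N_1d_1$. Hence
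$s_a^K-h\ge S/K$, which proves the first bound. By Lemma~\ref{lem:orbit},
\[
 \theta_j\Bigl\lVert\sum_{k=1}^Ku_j^k\Bigr\rVert=\norm{p_j^{K+1}-p_j^1}\le r_j .
\]
Apply Lemma~\ref{lem:static} to $w_a^K$. If $\eta<\gamma_J$, then $d(\eta)=0$, and
\eqref{eq:static} gives $s_a^K-h\le\eta+\max_jd_j/(\theta_jK)$. The second bound
follows.

(ii) Let $h_0:=\rho d/48$, so the floors are $h_0$ and $2h_0$. Raising the floor
only adds the constraint $s\ge2h_0$ to the strongly convex $y$-subproblems. Their
solutions satisfy $s^k\ge4h_0$ for $1\le k\le N$, so the iterates agree.

If the first inequality in \eqref{eq:twofloors} fails for a floor $h$, then
$|s-h|<h_0/2$. If the second fails, then
$\eta<\min\{\gamma,h_0,\theta h_0/\omega\}$. In that case \eqref{eq:static} forces
$\hat s=h$, and again $|s-h|<h_0/2$. This cannot happen for both floors, and it
cannot happen at all when $s\ge4h_0$.
\end{proof}

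\subsection{Complexity lower bounds}
An \emph{output rule} is a map, possibly randomized, that produces a point from
$w^0,\dots,w^K$ and $B_1,B_2,c,\sigma,q,\kappa$. Weighted averages,
extrapolations and coordinatewise medians are examples.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0$ and $\vartheta$ with the following
property. For each $q\in(0,1]$ there are $c_q>0$ and $K_q$ such that, for all
$\kappa\ge\kappa_0$ and $K\ge K_q$:
\begin{enumerate}
\item[(a)] For each of the first two columns of Table~\ref{tab}, some
$(q,\kappa)$-regular run attains at least $c_q$ times the entry.
\item[(b)] For each of the last two columns and each output rule, there is a
$(q,\kappa)$-regular run on which the expected residual, respectively distance, of
the output is at least $c_q$ times the entry. On that run, the same bound holds at
every convex combination of $w^1,\dots,w^K$.
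\end{enumerate}
These runs may depend on $K$. They have polyhedral $f,g$ and
$\sigma=\norm{B_1}=\norm{B_2}=1$. The spaces are $\mathcal Y=\R^3$ and
$\mathcal Z=\mathcal X=\R^5$, except in (a) for $q=q_\star$, where their
dimensions are $O(\log K)$.
\end{theorem}

\begin{proof}
Implied constants now depend only on $q$. For (b) we always take $J=1$ and $N=K$.
By Lemma~\ref{lem:outputs}(ii), the output then has the same distribution for both
floors. So for one floor its expected error is at least half of the bound in
\eqref{eq:twofloors}. It remains to choose the parameters.

\paragraph{Parameters for $q<1$.}
Take $\rho=1/2$, $b=1/40$, and
\begin{equation}\label{eq:holder}
 r_j=bN_j^{-\alpha},\qquad\theta_j=\tfrac12N_j^{-1/2},\qquad
 d_j=b^2N_j^{-\beta},\qquad\gamma_j=b^2N_j^{-\beta/q}.
\end{equation}
We use these either with $J=1$, or with $q=q_\star$ and $N_j=2^j$. By
\eqref{eq:identities}, $d_j^2\le N_jd_j\gamma_j=b^2r_j^2$. Together with
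Bernoulli's inequality, this gives \eqref{eq:adm1}. At $q=q_\star$ we have
$\beta=1$ and $\alpha>1/2$, which gives \eqref{eq:adm2} and $\sum_jr_j^2\le b^2$.
So the parameters are admissible.

In \eqref{eq:family-eb} we have $d(\eta)\le\eta^q$, because $d_j\le\gamma_j^q$.
Also
\[
 m_j\le r_j^{1-q}(\eta/\theta_j)^q\le2\eta^q .
\]
When $J>1$, the numbers $r_j$ decrease geometrically and the numbers
$\eta/\theta_j$ increase geometrically. So $\sum_jm_j$ is at most an absolute
multiple of $\max_jm_j$. This proves \eqref{eq:eb} with an absolute constant when
$\eta\le1$. When $\eta>1$, it follows from $\cD\le1$ on $\mathbb B$. The runs are
therefore $(q,\kappa_0)$-regular for an absolute $\kappa_0$.

\paragraph{Part (a) for $q<1$.}
If $J=1$ and $N\ge384^2$, then $d/\theta\le S/2$. For $K\ge N$,
Lemma~\ref{lem:outputs}(i) then gives
\[
 \cD(w_a^K)\gtrsim\frac{N^{1-\beta}}K,\qquad
 \norm{\cR(w_a^K)}\gtrsim\min\Bigl\{N^{-\beta/q},\frac{N^{1-\beta}}K\Bigr\}.
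\]
For $q>q_\star$, fix $N=384^2$. For $q<q_\star$, take $N=K$ for the distance. For
the residual take $N=\lceil K^{(1+q)/(2+q)}\rceil$, which makes both terms of the
minimum of order $K^{-\nu}$.

For $q=q_\star$, take $J=\lfloor\frac12\log_2K\rfloor$. Then $S=Jb^2/96$,
$\max_jd_j/\theta_j\le2b^2$ and $\gamma_J\ge b^2K^{-1/(2q)}$. Since $2q>1$, both
bounds in Lemma~\ref{lem:outputs}(i) are $\gtrsim K^{-1}\log K$ for large $K$.

\paragraph{Part (b) for $q<1$.}
The choice \eqref{eq:holder} gives the distance bound $K^{-\beta}$. For the
residual, keep $r$ and $\theta$ but take $d=\gamma=b^2K^{-\alpha-1/2}$. Again
$d^2\le Nd\gamma=b^2r^2$ and $d\le\gamma^q$, so admissibility and regularity hold
as before. All three terms of the minimum in \eqref{eq:twofloors} have order
$K^{-\alpha-1/2}$.

\paragraph{The case $q=1$.}
For integers $1\le m\le n\le N$, take $J=1$ and
\[
 r=\frac14,\qquad\theta=\frac1{2n},\qquad\rho=e^{-N/n^2},\qquad
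 d=\frac\rho{16}\sqrt{\frac mN},\qquad\gamma=\frac dm .
\]
These are admissible, since $(1-\theta^2)^{N/2}\ge e^{-N\theta^2}$ and
$8d(d+N\gamma)\le16d^2N/m=\rho^2r^2$. As $d(\eta)\le m\eta$,
\eqref{eq:family-eb} gives $\cD\le C_1n\norm\cR$ for an absolute $C_1$. So the run
is $(1,\kappa)$-regular if $n\le n_0:=\lfloor\kappa/C_1\rfloor$. We make four
choices.
\begin{itemize}
\item For the residual in (a), take $m=n=\min\{n_0,\lfloor K^{1/3}\rfloor\}$ and
$N=n^2$. Then $S\asymp n^{3/2}$, $\gamma\asymp n^{-3/2}\ge n^{3/2}/K$, and
$d/\theta\asymp n^{1/2}$. So $d/\theta\le S/2$ when $\kappa$ and $K$ are large,
and the residual is $\gtrsim n^{3/2}/K$.
\item For the distance in (a), take $m=n=\min\{n_0,K\}$ and $N=\min\{K,n^2\}$.
Then $S/K\asymp\sqrt{nN}/K$.
\item For the residual in (b), take $m=1$ and
$n=\min\{n_0,\lfloor\sqrt K\rfloor\}$. The minimum in \eqref{eq:twofloors} is
$\gtrsim\rho^2K^{-1/2}$.
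\item For the distance in (b), take $m=n=\min\{n_0,K\}$. Then
$\rho d\asymp\rho^2\sqrt{n/K}$.
\end{itemize}
In the last two cases $\rho\ge e^{-4-K/n_0^2}$. Since $n_0\asymp\kappa$, these are
the four entries of the last row.
\end{proof}

\begin{remark}[The last iterate]
For $q<1$, take \eqref{eq:holder} with $J=1$ and $N=K$. Lemma~\ref{lem:orbit}
gives $\cD(w^K)\gtrsim K^{-\alpha}$. The improvement of the tail average over
\eqref{eq:blt} is thus an improvement over the true worst case of the last
iterate.
\end{remark}

\section{A lower bound on a single problem}\label{sec:single}
The instances above depend on the horizon, as do those of \cite{CSYZZ}. We now
nest infinitely many rotations in one plane. This shows that $q_\star$ is also the
threshold for a fixed problem.

\begin{theorem}\label{thm:single}
Let $0<q\le q_\star$. For some $\kappa$ there is a $(q,\kappa)$-regular run with
$\mathcal Y=\R^2$ and $\mathcal Z=\mathcal X=\R^3$ such that
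\[
 \limsup_{K\to\infty}K\norm{\cR(w_a^K)}=\infty,\qquad
 \limsup_{K\to\infty}K^\nu\norm{\cR(w_a^K)}>0,\qquad
 \limsup_{K\to\infty}K^\beta\cD(w_a^K)>0 .
\]
\end{theorem}

\begin{proof}
Use the parameters \eqref{eq:holder}, and $\omega_j=d_j/r_j$, for an infinite
sequence $N_1<N_2<\cdots$. We take $N_1$ large, and each $N_{j+1}$ large in terms
of $N_j$. All five parameters tend to zero as $N_j\to\infty$. Those with index
$j+1$ can thus be made as small as needed in comparison with those with index
$j$. We refer to this as \emph{rapid growth}.

\paragraph{The problem.}
Let $\Gamma$ be a smooth compactly supported function on $\R$ with $\Gamma(t)=t$
on $[-1,1]$. Define $\phi$ by $\phi''=(\max|\Gamma|)\,|\Gamma''|$ and
$\phi(0)=\phi'(0)=0$. For $\zeta=(u,p)\in\R^2$, let
\[
 H_0(\zeta):=up-\Gamma(u)\Gamma(p)+\phi(u)-\phi(p).
\]
Its second derivatives show that $H_0$ is convex in $u$ and concave in $p$. It
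vanishes on $[-1,1]^2$. The field $(\partial_uH_0,-\partial_pH_0)$ differs from
$Q\zeta:=(p,-u)$ by at most a constant $C_0\ge1$ in norm, so its norm is at most
$(1+C_0)\norm\zeta$. Therefore
\[
 H(\zeta):=\sum_{j\ge1}\theta_jr_{j+1}^2H_0(\zeta/r_{j+1})
\]
is a $C^1$ convex--concave function, and $V:=(\partial_uH,-\partial_pH)$ is a
continuous monotone field with $V(0)=0$.

Let $\psi$ be the continuous convex function on $[0,d_1]$ with $\psi(0)=0$ and
slope $\gamma_j$ on $(d_{j+1},d_j)$, extended by $+\infty$. Put
\[
 \varphi(u,s):=\psi(s)+\sum_{j\ge1}8\gamma_j
 \bigl(\omega_j(|u|-r_j/8)-s\bigr)_+ .
\]
With $z=(u,s,v)$ and $x=(x_u,x_s,p)$, the problem is given by
\[
 f:=0,\quad g(z):=\varphi(u,s)+\sup_{p\in\R}\{H(u,p)+pv\},\quad
 B_1y:=(y,0),\quad B_2:=-I,\quad c:=0 .
\]
The function $g$ is proper, closed and convex. By partial conjugation
\cite[Theorem~37.5]{Rock}, $x\in\partial g(z)$ if and only if
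$v=-\partial_pH(\zeta)$ and
$(x_u-\partial_uH(\zeta),x_s)\in\partial\varphi(u,s)$. In particular, $0$ is a KKT
point.

The terms of the series in $\varphi$ have summable Lipschitz constants, so the sum
rule applies. Writing $V_\mu(\zeta):=V(\zeta)+(\mu u,0)$, we find that
$x\in\partial g(z)$ implies
\begin{equation}\label{eq:graph}
 (x_u,v)=V_\mu(\zeta),\qquad x_s=\ell-\sum_i\lambda_i,\qquad
 \ell\in\partial\psi(s),\quad0\le\lambda_i\le8\gamma_i .
\end{equation}
Here $\lambda_i=0$ if $s>\omega_i(|u|-r_i/8)$, and $\lambda_i=8\gamma_i$ if
$s<\omega_i(|u|-r_i/8)$. Also $\mu=\sum_i\lambda_i\omega_i/|u|$, with $\mu=0$ if
$u=0$.

Since $s\ge0$, a positive $\lambda_i$ requires $|u|\ge r_i/8$. It then contributes
at most $64\gamma_i\omega_i/r_i=64b^2/N_i$ to $\mu$. Hence
\begin{equation}\label{eq:mu}
 0\le\mu\le\frac1{12N_j}\qquad\text{if }j=1\text{ or }|u|<r_{j-1}/8 .
\end{equation}
The terms of $V$ with index below $j$ vanish for $\norm\zeta\le r_j$. So, by rapid
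growth, every $\mu\in[0,1/(12N_j)]$ satisfies
\begin{equation}\label{eq:nearrot}
 \norm{V_\mu(\zeta)-\theta_jQ\zeta}\le C_0\theta_jr_{j+1}+\frac{\norm\zeta}{11N_j}
 \qquad\text{if }j=1\text{ or }\norm\zeta\le r_j .
\end{equation}

\paragraph{The error bound.}
Let $\norm w\le1$ and $\eta:=2\norm{\cR(w)}$. Put $\hat z:=\prox_g(z+x)$ and
$\hat x:=x+z-\hat z\in\partial g(\hat z)$, and use the notation of
\eqref{eq:graph} for this pair. The definition of $\cR$ gives
\[
 \norm{(x_u,x_s,v)}\le\eta,\qquad\norm w\lesssim\norm\zeta+s+\eta ,
\]
and all these quantities are bounded. We claim that
$\eta\gtrsim\norm\zeta^{1/q}$. Note that $r_j^{1/q-1}\le2\theta_j$.

If $4C_0r_{j+1}\le\norm\zeta\le r_j$, then \eqref{eq:mu} and \eqref{eq:nearrot}
give
\[
 \eta\ge\norm{V_\mu(\zeta)}\ge\theta_j\norm\zeta/2\ge\norm\zeta^{1/q}/4 .
\]
If $\norm\zeta>r_1$, they give $\eta\ge\theta_1\norm\zeta/2$, which suffices
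because $\zeta$ is bounded.

The remaining case with $\zeta\ne0$ is $r_j<\norm\zeta<4C_0r_j$ for some $j\ge2$.
Here \eqref{eq:mu} applies by rapid growth. Keep $\mu$ fixed. By
\eqref{eq:nearrot}, the monotone field $V_\mu$ has norm at least $\theta_jr_j/2$
on the circle of radius $r_j$. Its zero set is convex and contains $0$, so it lies
inside this circle. The curve $t\mapsto(I+tV_\mu)^{-1}\zeta$ is continuous, starts
at $\zeta$ and converges to a zero of $V_\mu$. Along it,
$\norm{V_\mu}\le\norm{V_\mu(\zeta)}$ \cite[Chapter~23]{BC}. The curve must cross
the circle, so $\eta\ge\theta_jr_j/2\gtrsim\norm\zeta^{1/q}$. This proves the
claim.

If some $\lambda_i$ is positive, then $s\le|u|$. Otherwise either $s=0$, or
$s\in(d_{i+1},d_i]$ with $\gamma_i\le\ell\le\eta$, which gives $s\le\eta^q$. Thus
$\norm w\lesssim\eta^q$. So \eqref{eq:eb} holds, and $0$ is the only KKT point.

\paragraph{The iterates.}
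Take $\sigma=1$, $y^0=(r_1,0)$ and $z^0=x^0=0$. Iteration \eqref{eq:admm} becomes
Spingarn's method of partial inverses \cite{Spingarn}: for $k\ge1$,
\[
 x^k\in\partial g(z^k),\qquad z^k+x^k=B_1y^{k-1}+x^{k-1},\qquad
 B_1y^k+x^k=(u^k,s^k,p^k).
\]
With the convention $\zeta^0=(r_1,0)$ and $s^0=0$, \eqref{eq:graph} gives
\begin{equation}\label{eq:single-dyn}
 \zeta^k+V_{\mu_k}(\zeta^k)=\zeta^{k-1},\qquad
 s^k=s^{k-1}-\ell^k+\sum_i\lambda_i^k .
\end{equation}
Here $a_k=\norm{(\zeta^k,s^k)}\le r_1$. Hence $\norm{z^k},\norm{x^k}\le r_1$ and
$\norm{y^k}\le2r_1$, and the run is regular. The sequence $\norm{\zeta^k}$ is
nonincreasing by \eqref{eq:single-dyn}, and it is $O(k^{-\alpha})$ by
\eqref{eq:decay}.

For $j\ge2$, let $t_j\ge1$ be the first index with $\norm{\zeta^k}\le r_j$. Then
$t_j=O(N_j)$. Put $I_j:=\{t_j,\dots,t_j+N_j-1\}$. By \eqref{eq:nearrot} and rapid
growth,
\[
 \norm{(I+\theta_jQ)\zeta^k-\zeta^{k-1}}\le\frac{r_j}{10N_j}\qquad(k\in I_j).
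\]
So on $I_j$ the point $\zeta^k$ is within $r_j/10$ of
$(I+\theta_jQ)^{-(k-t_j+1)}\zeta^{t_j-1}$. This comparison point has norm at least
$e^{-1/8}r_j>0.88r_j$. In particular $\norm{\zeta^k}>r_{j+1}$ on $I_j$, and the
sets $I_j$ are disjoint.

The polar angle of the comparison point moves by $\arctan\theta_j$ per step. This
increment is small, while $N_j\arctan\theta_j$ is large. So the cosine of the
angle has absolute value at least $1/2$ on a fraction of $I_j$ close to $2/3$.
Therefore $|u^k|\ge r_j/4$ for at least $N_j/2$ indices in $I_j$.

Call such an index \emph{low} if $s^k<d_j/8$. At a low index
$\lambda_j^k=8\gamma_j$. Put $\tilde s^k:=\min\{s^k,d_j/8\}$. By
\eqref{eq:single-dyn}, the number $\tilde s^k-\tilde s^{k-1}+\gamma_j$ is always
nonnegative, and it is at least $8\gamma_j$ at a low index. Its sum over $I_j$ is
at most $d_j/8+N_j\gamma_j\le2N_j\gamma_j$. So at most $N_j/4$ indices are low,
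and $s^k\ge d_j/8$ for at least $N_j/4$ indices in $I_j$. Since $s^k\ge0$ for all
$k$,
\begin{equation}\label{eq:Sj}
 Ks_a^K\ge S_j:=\frac1{32}\sum_{i=2}^jN_id_i\qquad\text{for }K\ge t_j+N_j .
\end{equation}

\paragraph{The average.}
Taking $K=t_j+N_j\asymp N_j$ in \eqref{eq:Sj} gives
$\cD(w_a^K)\gtrsim K^{-\beta}$.

For the residual, take $K=\lceil S_j/\gamma_j\rceil$ with $j$ large. By
\eqref{eq:identities},
\begin{equation}\label{eq:Kj}
 K\ge\tfrac1{32}N_j^{(2+q)/(1+q)} .
\end{equation}
So \eqref{eq:Sj} applies and gives $s_a^K\ge\gamma_j/2$. Since $\alpha<1$, we also
have $|u_a^K|=O(K^{-\alpha})=o(r_j)$.

Suppose that $\norm{\cR(w_a^K)}<\gamma_j/4$, and form the pair $(\hat z,\hat x)$
from $w_a^K$ as above. It satisfies
\[
 |u|<r_j/8,\qquad s>\gamma_j/4,\qquad|x_s|<\gamma_j/2 .
\]
The first inequality gives $\lambda_i=0$ for $i\le j$. By rapid growth,
$\gamma_j/4>\max\{\omega_{j+1},d_{j+1}\}$. So the second gives $\lambda_i=0$ for
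$i>j$, and $\ell\ge\gamma_j$. Then $x_s\ge\gamma_j$, which contradicts the third.
Hence
\[
 \norm{\cR(w_a^K)}\ge\frac{\gamma_j}4\ge\frac{S_j}{4K}.
\]
Since $\beta\le1$, we have $N_id_i\ge b^2$ and $S_j\to\infty$. Finally,
\eqref{eq:Kj} gives $\gamma_j\gtrsim K^{-\nu}$. This proves the two assertions on
the residual.
\end{proof}

\begin{remark}[Scope of the lower bounds]
Theorem~\ref{thm:lower} holds at every large horizon, on a problem chosen for that
horizon. Theorem~\ref{thm:single} holds on one problem, along a sequence of
horizons. At $q=q_\star$ it excludes $O(K^{-1})$ but does not give the full factor
$\log K$. Neither theorem covers methods that change the trajectory, for instance
by restarting or anchoring.
\end{remark}

\section{Comparison with Halpern acceleration}\label{sec:halpern}
The Halpern-accelerated ADMM computes $\bar w^{k+1}$ from $w^k$ by one sweep of
\eqref{eq:admm}. With a relaxation parameter $\varrho\in(0,2]$, it then sets
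\[
 w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}
 \bigl((1-\varrho)w^k+\varrho\bar w^{k+1}\bigr).
\]
If the subproblems are strongly convex, then $\norm{\cR(\bar w^K)}=O(K^{-1})$
\cite[Theorem~3.7]{SYZZ}. An error bound turns this into the distance estimate
$O(K^{-q})$. That estimate cannot be improved, because the anchor keeps pulling
the iterates away from the solution.

\begin{proposition}\label{prop:halpern}
For each $q\in(0,1)$ there are a problem with
$\mathcal Y=\mathcal Z=\mathcal X=\R$ and an initial point with the following
properties for $\sigma=1$. The ADMM run is $(q,\kappa)$-regular for some $\kappa$,
and $\cD(\bar w^K)=\Omega(K^{-q})$ for every $\varrho\in(0,2]$.
\end{proposition}

\begin{proof}
Take $f(y)=|y|^{1+1/q}/(1+1/q)$, $g=0$, and the constraint $y-z=0$. With
$\hat y:=\prox_f(y-x)$ we have $\cR(w)=(y-\hat y,-x,z-y)$ and
$|\hat y|^{1/q}=|y-\hat y-x|$. This gives \eqref{eq:eb} with
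$\mathcal W^\star=\{0\}$. Start at $(a,a,0)$, where $0<a\le1/2$ and
$4a^{1/q}\le a$. The ADMM iterates stay in $[0,a]^2\times\{0\}$, so that run is
regular.

For the accelerated method, $x^k=0$ and $\bar y^{k+1}=\prox_f(y^k)$. As long as
$0\le y^k\le a$,
\[
 y^{k+1}=\frac{a+(k+1)(y^k-\Delta_k)}{k+2},\qquad
 0\le\Delta_k:=\varrho(y^k-\bar y^{k+1})\le2(y^k)^{1/q}\le\frac{y^k}2 .
\]
Thus $0\le y^k\le a$ for all $k$. We show by induction that
$y^k\ge l_k:=\frac a8(k+1)^{-q}$. If $y^k\ge4l_k$, then
$y^{k+1}\ge y^k/4\ge l_k$. If $l_k\le y^k<4l_k$, then
\[
 (k+2)(y^{k+1}-y^k)=a-y^k-(k+1)\Delta_k\ge a/2-2(a/2)^{1/q}\ge0 .
\]
In both cases $y^{k+1}\ge l_{k+1}$. Finally,
$\cD(\bar w^K)\ge\bar y^K\ge y^{K-1}/2\ge aK^{-q}/16$.
\end{proof}

For every $q<1$ we have $\min\{1,\beta\}>q$. So Theorem~\ref{thm:upper} gives
$\cD(w_a^K)=o(K^{-q})$ on every regular run. For $q\le q_\star$, the two error
measures therefore rank the two methods in opposite orders in the worst case. At
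$q=1/2$, for example, Halpern acceleration has the better residual, $K^{-1}$
against $K^{-4/5}$. The equal-weight average has the better distance, $K^{-2/3}$
against $K^{-1/2}$.

\section{Conclusion}\label{sec:conclusion}
For ADMM with unit dual step-length under the error bound \eqref{eq:eb}, we found
the worst-case orders of the ergodic KKT residual and of the ergodic distance to
the KKT set. The error bound guarantees the rate $O(K^{-1})$ exactly when its
exponent exceeds $(\sqrt5-1)/2$, both uniformly and problem by problem. For $q<1$,
the tail average has the best worst-case order among all outputs computed from the
iterates, in both measures. For $q=1$ the same holds up to the constant in the
exponential factor. Sharp results for other dual step-lengths and for varying
penalties remain open.

\end{document}
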